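\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}

\title{Accelerated Global Momentum Compression and the Minimax Cost\\ of Sparse Communication in Smooth Convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum methods with error feedback tolerate very sparse communication in practice, but their accelerated convergence bounds worsen as soon as messages are compressed. We determine how much compression acceleration can absorb. Let the average of $K$ local objectives on $\R^d$ be convex, $L$-smooth, and $\ell$-smooth along each coordinate, with a minimizer within distance $R$ of the initial point. Let the workers have independent gradient noise of variance at most $\sigma^2$. We propose \emph{accelerated global momentum compression} (AGMC), which communicates a shared random fraction $\delta$ of the coordinates in each direction. With no assumption on data heterogeneity, its expected error after $T$ iterations is
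\[
O\left(\frac{LR^2}{T^2}+\frac{\ell R^2}{\delta T\max\{1,\delta T\}}+\frac{\sigma R}{\sqrt{KT}}\right).
\]
Hence every $\delta\ge\sqrt{\ell/L}$ retains the optimal uncompressed rate. We also prove a converse. In sufficiently high dimension, this bound, capped at the trivial value $LR^2$, is minimax optimal up to universal constants among all protocols whose query points and output are determined by shared randomness and an average of $\delta d$ broadcast bits per iteration. The converse allows arbitrary randomized encoders with unlimited memory and makes no linear-span assumption.
\end{abstract}

\section{Introduction}

Training a model on data held by $K$ workers leads to the problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}F(w)=\frac1K\sum_{k=1}^K F_k(w),
\end{equation}
where $F_k$ is the loss on worker $k$. Suppose that $F$ is convex and $L$-smooth, a minimizer lies within distance $R$, and each stochastic gradient has variance at most $\sigma^2$. Then $T$ iterations of accelerated stochastic gradient descent (SGD) reach the optimal error \citep{lan}
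\begin{equation}\label{eq:benchmark}
O\left(\frac{LR^2}{T^2}+\frac{\sigma R}{\sqrt{KT}}\right).
\end{equation}
Each worker sends and receives $d$ numbers per iteration, which is expensive for large models.

Sparse communication transmits only a fraction $\delta$ of these numbers. Error feedback stores the rest in a residual for later transmission \citep{stich,karimireddy}. \citet{dgc} combine error feedback with local momentum. \citet{gmc} propose global momentum compression (GMC), which uses the difference of consecutive parameters as a momentum common to all workers. Their GMC+ adds the detached error feedback of \citet{def} to handle a random block selected by a shared seed. These methods train well with $\delta\approx10^{-3}$ and momentum coefficient $0.9$. However, the analysis of \citet{gmc}, which treats non-convex objectives, needs a momentum coefficient of order at most $\delta$. It leaves open whether the speedup due to momentum survives sparse communication.

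For convex objectives this question is precise: for which $\delta$ can \eqref{eq:benchmark} be retained? \citet{murata} accelerate sparsified SGD with error feedback. For general contractive compressors, \citet{he} obtain the optimization term $LR^2/(\delta T)^2$ up to logarithms, and prove that it is necessary for zero-respecting methods when only $L$ is specified. The single-loop method of \citet{adef} has the term $LR^2/(\delta^2T)^2$. In these bounds, shorter messages are offset by more iterations unless noise dominates. \citet{iosub} confine the effect of unbiased compression to terms of order $1/T$, without acceleration.

A saving becomes possible when the curvature $\ell$ along single coordinates is much smaller than $L$. The ratio $\ell/L$ can be as small as $1/d$. With exact gradients, accelerated parallel coordinate descent \citep{approx} has a bound of order
\[
\frac{LR^2}{\delta T^2}+\frac{\ell R^2}{\delta^2T^2},
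\]
plus a term for the initial gap. This reduces total communication, but the iteration bound still grows by $\delta^{-1/2}$, however small $\ell$ is. \citet{omiya} accelerate other sketches of exact gradients. \citet{core} use shared Gaussian sketches to exploit a small Hessian trace, and give an accelerated guarantee for quadratics.

Less is known about lower bounds for unrestricted encoders. The bounds of \citet{tsitsiklis} and \citet{korhonen} grow only logarithmically with the accuracy. Those of \citet{mayekar} and \citet{menart} concern Lipschitz objectives and encoders that process each gradient or mini-batch separately, which excludes error feedback.

Our contributions, for convex and $L$-smooth $F$, are the following.
\begin{itemize}
\item We propose accelerated global momentum compression (AGMC). It has a single loop and uses one stochastic gradient per worker and one compressed message in each direction per iteration. It requires a linear compressor shared by the workers.
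\item With a random mask, AGMC adds only $O(\ell R^2/(\delta T\max\{1,\delta T\}))$ to \eqref{eq:benchmark}, under arbitrary heterogeneity (Theorem~\ref{thm:upper}). To our knowledge, it is the first sparsification guarantee that retains both terms of \eqref{eq:benchmark} on general convex objectives for all $\delta\ge\sqrt{\ell/L}$. A version with Gaussian sketches replaces $\ell$ by a bound on the average Hessian eigenvalue.
\item In sufficiently high dimension, no protocol whose query points and output are determined by $\delta d$ broadcast bits per iteration can improve the order of this bound, capped at $LR^2$. AGMC with random rounding meets this bit budget, so we obtain the minimax rate without logarithmic gaps (Theorem~\ref{thm:minimax}).
\end{itemize}

\section{Preliminary}

\subsection{Notations}
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. Dropping a worker index means averaging, as in $e_t=\frac1K\sum_k e_{t,k}$. The symbols $O$ and $\Omega$ hide universal constants. We put $A_t=t(t+1)/2$, so that $t^2/2\le A_t\le t^2$ for $t\ge1$.

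\subsection{Problem Formulation}
Each $F_k$ in \eqref{eq:problem} is differentiable. We place convexity and smoothness assumptions only on the average $F$, and never bound $\nabla F_k-\nabla F$. We fix a minimizer $w^*$ of $F$, write $F^*=F(w^*)$, and let $R>0$ satisfy $\|w_0-w^*\|\le R$.

\subsection{Shared Linear Compressors}
All nodes generate the same random linear map $\C$ from a common seed. We use two examples.
\begin{itemize}
\item \emph{Random mask.} Fix a partition of the coordinates into blocks, which may be single coordinates. Keep each block independently with probability $\delta$ and set the others to zero. A message has $\delta d$ numbers on average and needs no indices. This differs from the random blockwise sparsifier used in GMC+ in that blocks are sampled independently.
\item \emph{Gaussian sketch.} For $1\le s\le d$, let $G\in\R^{s\times d}$ have independent standard normal entries. Put $\C=G^\top G/(d+s+1)$ and $\delta=s/(d+s+1)$. The vector $\C h$ is communicated through the $s$ numbers $Gh$. Up to scaling, this is the compressor of \citet{core}.
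\end{itemize}
We call $F$ \emph{$\ell$-smooth along each block} if
\[
F(w+u)\le F(w)+\ip{\nabla F(w)}{u}+\frac\ell2\|u\|^2
\]
for all $w$ and all $u$ supported on a single block.

\section{Accelerated Global Momentum Compression}

\subsection{Framework of AGMC}
Algorithm~\ref{alg} describes AGMC with a parameter server. The server only averages, so it can be replaced by an all-reduce operation. Since $\C_t$ is shared and linear, the average is as cheap to send as each individual message.

\begin{algorithm}[h]
\caption{AGMC}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} initial point $w_0$, learning rate $\eta$, horizon $T$, compressor with parameter $\delta$.
\STATE Set $w_1=w_0$, $c_0=0$, $e_{0,k}=0$ for all $k$, and $\lambda=2/\delta-2$.
\FOR{$t=1,\dots,T-1$}
\STATE \underline{Each worker $k$:}
\STATE Compute a stochastic gradient $g_{t,k}$ at $w_t$ and generate the shared compressor $\C_t$.
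\STATE Send $c_{t,k}=\C_t(e_{t-1,k}+2t\,g_{t,k})$.
\STATE Set $e_{t,k}=e_{t-1,k}+t\,g_{t,k}-c_{t,k}$.
\STATE \underline{Server:} broadcast $c_t=\frac1K\sum_k c_{t,k}$.
\STATE \underline{Each worker:} $w_{t+1}=w_t+\frac{t-1}{t+2}(w_t-w_{t-1})-\frac{2\eta}{t+2}\big[c_t+\lambda(c_t-c_{t-1})\big]$.
\ENDFOR
\STATE \textbf{Output:} $w_T$.
\end{algorithmic}
\end{algorithm}

As in GMC, the momentum is $w_t-w_{t-1}$. Every node knows this vector, so AGMC applies it outside the compressor. The new gradient has weight $2t$ in the message but weight $t$ in the residual. This is an optimistic step of the kind used by \citet{cutkosky}.

\subsection{Benefit of Global Momentum}
We first describe the mechanism informally. If an unbiased compressed gradient is added to the momentum, its compression error affects all later iterations. AGMC instead adds the unscaled message $c_t$ and keeps the remainder in $e_t$. The messages and the residual together represent the weighted sum of the gradients exactly.

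The amplified term $\lambda c_t$ enters the momentum once and is withdrawn in the next iteration. It therefore displaces the parameter without changing this sum. The mean displacement looks ahead along the averaged residual, whereas GMC+ looks ahead along each local residual. The fluctuation has mean zero, and its cost is governed by $\ell$. The look-ahead lets us include $\frac\eta2\|e_t\|^2$ in the potential function. Each transmission removes about a fraction $\delta$ of this term, which pays for the fluctuation.

\subsection{Convergence of AGMC}
The proofs for this subsection are in Appendix~\ref{app:upper}.

\begin{assumption}\label{as:comp}
The maps $\C_t$ are independent copies of a random linear map $\C$, and $\C_t$ is independent of the past and of the gradients at iteration $t$. For some $\delta\in(0,1]$ and all $h$, we have $\E\,\C h=\delta h$ and $\E\|\C h\|^2\le\delta\|h\|^2$.
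\end{assumption}

\begin{assumption}\label{as:noise}
Given the past, $g_{t,1},\dots,g_{t,K}$ are independent, $\E g_{t,k}=\nabla F_k(w_t)$, and $\E\|g_{t,k}-\nabla F_k(w_t)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The function $F$ is convex and $\nabla F$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:curv}
For some $\ell>0$ and all $w,h\in\R^d$,
\[
\E F(w+\C h/\delta-h)\le F(w)+\frac{\ell}{2\delta}\|h\|^2 .
\]
\end{assumption}

Assumption~\ref{as:curv} is a centered form of the expected separable overapproximation of \citet{richtarik}. It follows from Assumptions~\ref{as:comp} and~\ref{as:smooth} with $\ell=L$. Our two compressors can give much smaller values.

\begin{lemma}\label{lem:comp}
The random mask and the Gaussian sketch satisfy Assumption~\ref{as:comp}. Moreover:
\begin{itemize}
\item[(a)] If $F$ is $\ell$-smooth along each block, then $\E F(w+\zeta)\le F(w)+\frac\ell2\E\|\zeta\|^2$ for every $\zeta$ with independent mean-zero blocks. In particular, the mask satisfies Assumption~\ref{as:curv}.
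\item[(b)] If $F$ is convex and twice continuously differentiable with $\tr\nabla^2F(w)\le\tau$ for all $w$, then the sketch satisfies Assumption~\ref{as:curv} with $\ell=3\tau\delta/s$.
\end{itemize}
\end{lemma}

Define
\[
v_t=e_{t-1}+tg_t,\qquad h_t=v_t+tg_t,\qquad \zeta_t=\C_th_t/\delta-h_t .
\]
By linearity, $c_t=\C_th_t$ and $e_t=v_t-c_t$. The parameters thus depend only on the averaged gradients, which is why heterogeneity plays no role.

We use two auxiliary sequences. The sequence $y_t$ is the usual virtual iterate of error feedback \citep{stich,karimireddy}. The sequence $x_t$ carries the compression noise.

\begin{lemma}\label{lem:aux}
Let $x_0=y_0=w_0$ and, for $t\ge1$,
\[
y_t=w_0-\eta\sum_{i=1}^tc_i-\eta e_t,\qquad x_t=w_t+\frac{2\eta}{t}(2e_t-\lambda c_t).
\]
Then, for $t\ge1$,
\begin{gather}
A_tw_t=A_{t-1}x_{t-1}+t(y_{t-1}-\eta e_{t-1}),\label{eq:coupling}\\
y_t=y_{t-1}-\eta tg_t,\qquad x_t=w_t-4\eta g_t-\frac{4\eta}{t}\zeta_t.\label{eq:updates}
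\end{gather}
\end{lemma}

The potential, and an intermediate version of it before compression, are the nonnegative quantities
\begin{align*}
\Phi_t&=A_t\big(F(x_t)-F^*\big)+\frac{\|y_t-w^*\|^2}{2\eta}+\frac\eta2\|e_t\|^2,\\
\Psi_t&=A_t\big(F(w_t-4\eta g_t)-F^*\big)+\frac{\|y_{t-1}-\eta tg_t-w^*\|^2}{2\eta}+\frac\eta2\|v_t\|^2+\frac34\eta t^2\|g_t\|^2 .
\end{align*}
Put $\hat\delta=\max\{\delta,1/T\}$. The next two lemmas separate the roles of the two curvatures: $L$ restricts the gradient step, and $\ell$ restricts the compression step.

\begin{lemma}\label{lem:grad}
Under Assumptions~\ref{as:comp}--\ref{as:smooth}, if $\eta\le1/(32L)$, then $\E\Psi_t\le\E\Phi_{t-1}+2\eta t^2\sigma^2/K$.
\end{lemma}

\begin{lemma}\label{lem:send}
Under Assumptions~\ref{as:comp} and~\ref{as:curv}, if $\eta\le\delta\hat\delta/(128\ell)$, then
\[
\E\Phi_t+\frac{\eta\hat\delta}{16}\E\|h_t\|^2\le\Big(1+\frac1{2T}\Big)\E\Psi_t .
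\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:comp}--\ref{as:curv}, if $0<\eta\le\min\{1/(32L),\delta\hat\delta/(128\ell)\}$, then
\begin{equation}\label{eq:anyeta}
\E F(w_T)-F^*\le\frac{3\|w_0-w^*\|^2}{\eta T^2}+\frac{4\eta\sigma^2T}{K}.
\end{equation}
In particular, take
\[
\eta=\min\left\{\frac1{32L},\ \frac{\delta\hat\delta}{128\ell},\ \frac{R\sqrt K}{\sigma T^{3/2}}\right\},
\]
omitting the last entry if $\sigma=0$. Then
\begin{equation}\label{eq:rate}
\E F(w_T)-F^*\le\frac{96LR^2}{T^2}+\frac{384\,\ell R^2}{\delta T\max\{1,\delta T\}}+\frac{7\sigma R}{\sqrt{KT}} .
\end{equation}
\end{theorem}

\begin{remark}
If $\delta\ge\sqrt{\ell/L}$, then \eqref{eq:rate} reduces to \eqref{eq:benchmark} for every $T$, $K$ and $\sigma$. As an example, consider logistic regression with features in $[0,1]^d$, each having mean at least $1/2$. We may take $\ell=1/4$ for single coordinates, while the Hessian at zero shows that $L\ge d/16$. Thus $O(\sqrt d)$ numbers per message retain the guarantee \eqref{eq:benchmark}.
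\end{remark}

\begin{corollary}\label{cor:trace}
Under Assumptions~\ref{as:noise} and~\ref{as:smooth} and the hypothesis of Lemma~\ref{lem:comp}(b), AGMC with Gaussian sketches of size $s$ and the learning rate above satisfies
\[
\E F(w_T)-F^*=O\left(\frac{LR^2}{T^2}+\frac{\tau R^2}{sT}\min\Big\{1,\frac d{sT}\Big\}+\frac{\sigma R}{\sqrt{KT}}\right).
\]
\end{corollary}

This bound is uniform in $d$ for fixed $\tau$, and it reduces to \eqref{eq:benchmark} once $s\ge\sqrt{d\tau/L}$. The eigenvectors of the Hessian may change from point to point.

\begin{corollary}\label{cor:strong}
Under Assumptions~\ref{as:comp}--\ref{as:curv}, let $F$ be $\mu$-strongly convex, $F(w_0)-F^*\le\Delta$ and $0<\varepsilon\le\Delta/2$. Restarted AGMC reaches expected error $\varepsilon$ in
\[
O\left(\Big(\sqrt{\frac L\mu}+\frac1\delta\sqrt{\frac\ell\mu}\Big)\log\frac\Delta\varepsilon+\frac{\sigma^2}{K\mu\varepsilon}\right)
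\]
iterations.
\end{corollary}

\section{Optimality of AGMC}

We now show that another compressor, or another way of using memory, cannot improve \eqref{eq:rate} in high dimension. Since encoders will be unrestricted, we count bits. The proofs are in Appendix~\ref{app:lower}.

\begin{definition}\label{def:protocol}
A \emph{broadcast protocol} has a random seed known to all nodes and runs for $T$ iterations. At iteration $t$, the query point $w_t$ is a function of the seed and the earlier broadcasts. Each worker computes one stochastic gradient at $w_t$, and the server sees all of them exactly. The server then broadcasts a binary string, which may be any function of the seed and all gradients seen so far. Given the seed and the earlier broadcasts, the possible strings form a prefix-free set. The output $\hat w$ is a function of the seed and all broadcasts. All these functions are measurable.
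\end{definition}

Let $\mathcal P$ be the class of problems that satisfy Assumptions~\ref{as:noise} and~\ref{as:smooth}, are $\ell$-smooth along each coordinate, and have a minimizer of norm at most $R$. Define
\[
\mathcal E=\inf\ \sup_{\mathcal P}\ \big(\E F(\hat w)-F^*\big),
\]
where the infimum is over broadcast protocols that send at most $\delta dT$ bits in expectation on every problem in $\mathcal P$.

To fit AGMC into this model, we use random rounding, as in \citet{qsgd}. The server rounds each selected coordinate of $c_t$, independently and without bias, to one of the two adjacent multiples of a number $\vartheta>0$. The rounded vectors replace $c_t$ and $c_{t-1}$ in the parameter update. The residuals are updated as before.

\begin{lemma}\label{lem:bits}
Run AGMC from $w_0=0$ with the coordinate mask and the tuned learning rate of Theorem~\ref{thm:upper}. There is a $\vartheta$, depending only on $L,\ell,R,\sigma,K,T,\delta,d$, such that on every problem in $\mathcal P$ the rounded method broadcasts at most $6\delta dT$ bits in expectation and has expected error at most twice the right side of \eqref{eq:rate}.
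\end{lemma}

For the lower bound we use quadratics on $\R^m$ of the form
\begin{equation}\label{eq:hard}
f(x)=\tfrac12x^\top Hx-\ip bx,\qquad H=(q+1/q)I-W,\qquad 0<q<1,
\end{equation}
with $W$ symmetric. In the random model, $b\sim N(0,I/m)$ and $W$ is an independent matrix from the Gaussian orthogonal ensemble (GOE). That is, the entries $W_{ij}$ with $i\le j$ are independent centered normals, with variance $1/m$ off the diagonal and $2/m$ on it. Random matrices and Gaussian conditioning were used to bound the number of queries by \citet{simchowitz} and \citet{braverman}. To bound the number of bits, we introduce a quantity that measures how much the queries exploit earlier answers.

For orthonormal vectors $X=[x_1,\dots,x_n]$, let $\Pi_t$ project onto the orthogonal complement of $x_1,\dots,x_t$, with $\Pi_0=I$. (These vectors are unrelated to the sequence in Lemma~\ref{lem:aux}.) Put
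\[
\xi_0=b,\qquad \xi_t=\Pi_tWx_t,\qquad P_t=\spn\{\Pi_t\xi_0,\dots,\Pi_t\xi_t\}.
\]
The space $P_t$ consists of directions that have been revealed but not yet queried. Let $\theta_t\in[0,1]$ be the squared length of the projection of $x_t$ onto $P_{t-1}$. The \emph{total overlap} is $\Theta(X)=\sum_{t=1}^n\theta_t$.

The first lemma says that progress requires overlap. For the chain quadratic of \citet{nesterov}, each successive coordinate has overlap one. The second lemma says that, for fixed queries, large overlap is exponentially unlikely.

\begin{lemma}\label{lem:progress}
Let $\epsilon\ge0$ satisfy $(1+\epsilon)q^2\le1$. Suppose that $\|[\xi_0,\dots,\xi_n]\|^2\le1+\epsilon$, that $|x_t^\top Wx_t|\le\epsilon$ for all $t$, and that $\Theta(X)\le N$ with $N>0$. Put $U=(1+\epsilon)N$. Then every $x\in\spn X$ satisfies
\[
f(x)\ge-\frac{qU}{2(1+q^2U)}-\epsilon\|x\|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:overlap}
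In the random model, if $X$ is fixed and $m\ge2n$, then $\E\exp(m\Theta(X)/8)\le2^{n^2}$.
\end{lemma}

A union bound over transcripts then shows that each unit of overlap costs $\Omega(m)$ bits.

\begin{lemma}\label{lem:quad}
Let $\Lambda,R,\rho>0$, $T\ge1$ and $m\ge m_0(T,\rho)$. Consider convex quadratics on $\R^m$ with Hessian at most $\Lambda I$ and a minimizer of norm at most $R$. Every worker receives the exact gradient. If a broadcast protocol sends at most $\rho m$ bits in expectation on each of these problems, then on one of them its expected error is at least
\[
\frac{\Lambda R^2}{300\,(1+\min\{T,12\rho\})^2}.
\]
\end{lemma}

\begin{theorem}\label{thm:minimax}
There are universal constants $c,C>0$ with the following property. For $0<\ell\le L$, $R>0$, $\sigma\ge0$, $\delta\in(0,1]$ and integers $K,T\ge1$, let
\[
\Gamma=\min\left\{LR^2,\ \frac{LR^2}{T^2}+\frac{\ell R^2}{\delta T\max\{1,\delta T\}}+\frac{\sigma R}{\sqrt{KT}}\right\}.
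\]
Then $\mathcal E\le C\Gamma$ for every $d$, and $\mathcal E\ge c\Gamma$ for every $d\ge d_0(T,\delta,L/\ell)$.
\end{theorem}

\begin{remark}
Take $\sigma=0$, $T\ge1/\delta$ and $d\ge d_0$. Theorem~\ref{thm:minimax} shows that the rate $O(LR^2/T^2)$ is attainable if and only if $\delta=\Omega(\sqrt{\ell/L})$. At $\delta=\sqrt{\ell/L}$, AGMC reaches error $\varepsilon$ with $O(\sqrt{LR^2/\varepsilon})$ iterations and $O(d\sqrt{\ell R^2/\varepsilon})$ broadcast bits, for $\varepsilon$ below a small constant times $\ell R^2$. In this high-dimensional regime both counts are optimal, so neither has to be traded for the other.
\end{remark}

\begin{remark}
The lower bound holds with identical workers and an unlimited uplink. It does not cover methods that compute gradients at private local points, such as local SGD or GMC+ with a positive detached coefficient.
\end{remark}

\section{Conclusion}
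For smooth convex objectives, global momentum and one error residual per worker preserve the optimal accelerated stochastic rate down to density $\sqrt{\ell/L}$. In high dimension, the loss below that density is unavoidable for broadcast protocols. The analysis uses convexity and a shared linear compressor. It does not settle the corresponding questions for top-$s$ selection or for non-convex objectives.

\appendix

\section{Convergence Analysis of AGMC}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:comp}}
For the mask, $\E\,\C h=\delta h$ and $\E\|\C h\|^2=\delta\|h\|^2$. To prove (a), add the blocks of $\zeta$ to $w$ one at a time and apply block smoothness. Each linear term has mean zero, because the new block is centered and independent of the point to which it is added. The quadratic terms sum to $\frac\ell2\E\|\zeta\|^2$. The vector $\C h/\delta-h$ has independent centered blocks and second moment $(1/\delta-1)\|h\|^2$, which gives Assumption~\ref{as:curv}.

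For the sketch, let $h\ne0$ and split each row of $G$ along $h$ and $h^\perp$. In distribution,
\[
\C h/\delta=G^\top Gh/s=ah+\|h\|\sqrt{a/s}\,Z,
\]
where $sa\sim\chi^2_s$ and $Z$ is an independent standard normal vector in $h^\perp$. Since $\E a=1$ and $\E(a-1)^2=2/s$, the mean is $h$ and the second moment is $(1+(d+1)/s)\|h\|^2=\|h\|^2/\delta$. This proves Assumption~\ref{as:comp}.

For (b), Gaussian integration by parts shows that $\frac{d}{du}\E F(y+\sqrt uZ)$ is half the expected trace of the Hessian restricted to $h^\perp$. This is at most $\tau/2$. Also $\nabla^2F\preceq\tau I$. Averaging over $Z$ and then over $a$ gives
\[
\E F(w+\C h/\delta-h)\le\E F(w+(a-1)h)+\frac{\tau}{2s}\|h\|^2\le F(w)+\frac{3\tau}{2s}\|h\|^2.
\]

\subsection{Proof of Lemma~\ref{lem:aux}}
Let $z_t=w_0-\eta\sum_{i\le t}c_i=y_t+\eta e_t$. We claim that
\[
(t+2)(w_{t+1}-w_t)=2(z_t-\lambda\eta c_t-w_t)\qquad(t\ge0).
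\]
Both sides vanish at $t=0$. The difference between the identities at $t$ and $t-1$ is
\[
(t+2)(w_{t+1}-w_t)=(t-1)(w_t-w_{t-1})-2\eta\big[c_t+\lambda(c_t-c_{t-1})\big],
\]
which is the update in Algorithm~\ref{alg}. The claim follows by induction. Multiplying it by $(t+1)/2$ and using the definition of $x_t$, we obtain
\[
A_{t+1}w_{t+1}=A_tw_t+(t+1)(z_t-\lambda\eta c_t)=A_tx_t+(t+1)(z_t-2\eta e_t).
\]
This is \eqref{eq:coupling}. The first identity in \eqref{eq:updates} follows from $c_t+e_t=e_{t-1}+tg_t$. The second follows from
\[
2e_t-\lambda c_t=2v_t-\frac2\delta c_t=-2(tg_t+\zeta_t).
\]

\subsection{Proof of Lemma~\ref{lem:grad}}
Write $\nabla_t=\nabla F(w_t)$. Convexity and \eqref{eq:coupling} give
\begin{align}
A_t(F(w_t)-F^*)-A_{t-1}(F(x_{t-1})-F^*)
&\le\ip{\nabla_t}{A_{t-1}(w_t-x_{t-1})+t(w_t-w^*)}\notag\\
&=t\ip{\nabla_t}{y_{t-1}-w^*}-\eta t\ip{\nabla_t}{e_{t-1}}.\label{eq:convex}
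\end{align}
Let $\E_t$ condition on everything before the gradients at iteration $t$. Then $\E_tg_t=\nabla_t$ and $M_t:=\E_t\|g_t\|^2\le\|\nabla_t\|^2+\sigma^2/K$. Expanding squares,
\begin{align*}
\frac{\E_t\|y_{t-1}-\eta tg_t-w^*\|^2-\|y_{t-1}-w^*\|^2}{2\eta}&=-t\ip{\nabla_t}{y_{t-1}-w^*}+\frac{\eta t^2}2M_t,\\
\frac\eta2\big(\E_t\|v_t\|^2-\|e_{t-1}\|^2\big)&=\eta t\ip{\nabla_t}{e_{t-1}}+\frac{\eta t^2}2M_t .
\end{align*}
By smoothness, $t^2/2\le A_t\le t^2$ and $8L\eta\le1/4$,
\[
A_t\big(\E_tF(w_t-4\eta g_t)-F(w_t)\big)\le-4\eta A_t\|\nabla_t\|^2+8L\eta^2A_tM_t\le-2\eta t^2\|\nabla_t\|^2+\frac{\eta t^2}4M_t .
\]
Add these four relations, and add $\frac34\eta t^2M_t$ to both sides. The inner products cancel, leaving
\[
\E_t\Psi_t-\Phi_{t-1}\le2\eta t^2(M_t-\|\nabla_t\|^2)\le2\eta t^2\sigma^2/K .
\]

\subsection{Proof of Lemma~\ref{lem:send}}
Take expectations over $\C_t$ only. Assumption~\ref{as:comp} and $h_t-v_t=tg_t$ give
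\[
\E\|e_t\|^2\le\|v_t\|^2-2\delta\ip{v_t}{h_t}+\delta\|h_t\|^2=(1-\delta)\|v_t\|^2+\delta t^2\|g_t\|^2 .
\]
Apply Assumption~\ref{as:curv} to \eqref{eq:updates} with $h=-(4\eta/t)h_t$. Since $A_t\le t^2$,
\[
A_t\big(\E F(x_t)-F(w_t-4\eta g_t)\big)\le\frac{8\ell\eta^2}\delta\|h_t\|^2\le\frac{\eta\hat\delta}{16}\|h_t\|^2 .
\]
The vector $y_t$ does not depend on $\C_t$. Using $\|h_t\|^2\le2\|v_t\|^2+2t^2\|g_t\|^2$, we find
\[
\E\Phi_t+\frac{\eta\hat\delta}{16}\|h_t\|^2-\Psi_t
\le\Big(\frac{\hat\delta}2-\delta\Big)\frac\eta2\|v_t\|^2+\Big(\frac\delta2+\frac{\hat\delta}4-\frac34\Big)\eta t^2\|g_t\|^2 .
\]
The second term is nonpositive. The first is at most $\Psi_t/(2T)$, because $\hat\delta/2-\delta\le1/(2T)$ and $\frac\eta2\|v_t\|^2\le\Psi_t$. Taking total expectations completes the proof.

\subsection{Proof of Theorem~\ref{thm:upper}}
Combine Lemmas~\ref{lem:grad} and~\ref{lem:send} for $t=1,\dots,T-1$. We have $\Phi_0=\|w_0-w^*\|^2/(2\eta)$, $(1+1/(2T))^T\le2$ and $\sum_{t<T}t^2\le T^3/3$. Hence
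\begin{equation}\label{eq:sum}
\E\Phi_{T-1}+\frac{\eta\hat\delta}{16}\sum_{t<T}\E\|h_t\|^2\le\frac{\|w_0-w^*\|^2}\eta+\frac{4\eta\sigma^2T^3}{3K}.
\end{equation}
Apply Young's inequality to both inner products in \eqref{eq:convex} at $t=T$. Then use $\|\nabla_T\|^2\le2L(F(w_T)-F^*)$. This yields
\[
A_T(F(w_T)-F^*)\le\Phi_{T-1}+\eta T^2\|\nabla_T\|^2\le\Phi_{T-1}+\frac{T^2}{16}(F(w_T)-F^*).
\]
Since $A_T\ge T^2/2$,
\begin{equation}\label{eq:last}
F(w_T)-F^*\le3\Phi_{T-1}/T^2 .
\end{equation}
Equations \eqref{eq:sum} and \eqref{eq:last} prove \eqref{eq:anyeta}. For the tuned learning rate,
\[
\frac1\eta\le32L+\frac{128\ell}{\delta\hat\delta}+\frac{\sigma T^{3/2}}{R\sqrt K},\qquad \frac{4\eta\sigma^2T}K\le\frac{4\sigma R}{\sqrt{KT}} .
\]
Substituting these bounds and $\hat\delta T=\max\{1,\delta T\}$ gives \eqref{eq:rate}.

\subsection{Proofs of Corollaries~\ref{cor:trace} and~\ref{cor:strong}}
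For Corollary~\ref{cor:trace}, substitute $\ell/\delta=3\tau/s$ and $\delta\ge s/(3d)$ in \eqref{eq:rate}.

For Corollary~\ref{cor:strong}, suppose that stage $i$ starts with expected error at most $\Delta_i=2^{-i}\Delta$. Its expected squared distance to $w^*$ is then at most $R_i^2=2\Delta_i/\mu$. Restart Algorithm~\ref{alg} with the learning rate tuned to $R_i$. Averaging \eqref{eq:anyeta} over the starting point shows that \eqref{eq:rate} holds with $R=R_i$. A stage of length
\[
O\Big(\sqrt{L/\mu}+\delta^{-1}\sqrt{\ell/\mu}+\sigma^2/(K\mu\Delta_i)\Big)
\]
therefore ends with expected error at most $\Delta_i/2$. Sum these lengths over $\lceil\log_2(\Delta/\varepsilon)\rceil$ stages.

\section{Optimality Analysis of AGMC}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:bits}}
Write the rounded broadcast as $c_t+r_t$. Given everything before rounding, $r_t$ has independent centered coordinates. Each selected coordinate has variance at most $\vartheta^2/4$, so $\E\|r_t\|^2\le\delta d\vartheta^2/4$.

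Define $x_t$ and $y_t$ as in Lemma~\ref{lem:aux}, using the rounded broadcasts. The proof of \eqref{eq:coupling} is unchanged, so Lemma~\ref{lem:grad} and \eqref{eq:last} still hold. In \eqref{eq:updates}, $y_t$ gains the term $-\eta r_t$ and $x_t$ gains the term $-(2\eta\lambda/t)r_t$. By Lemma~\ref{lem:comp}(a) and $\lambda\le2/\delta$, the right side of Lemma~\ref{lem:send} increases by at most
\[
\Big(\frac\eta2+\frac{8\ell\eta^2}{\delta^2}\Big)\frac{\delta d\vartheta^2}4\le\frac{\eta\hat\delta d\vartheta^2}4 .
\]
Put $\bar\Phi=R^2/\eta+4\eta\sigma^2T^3/(3K)$ and choose $\vartheta^2=2\bar\Phi/(\eta\hat\delta dT)$. In place of \eqref{eq:sum} we get
\[
\E\Phi_{T-1}+\frac{\eta\hat\delta}{16}\sum_{t<T}\E\|h_t\|^2\le\bar\Phi+\frac{\eta\hat\delta dT\vartheta^2}2=2\bar\Phi .
\]
With \eqref{eq:last}, this proves the error bound. It also gives $\sum_{t<T}\E\|h_t\|^2\le16dT\vartheta^2$.

Encode each selected value $\nu\vartheta$ by the sign of $\nu$ and a unary code for $|\nu|$. This is a prefix-free code of length $2+|\nu|$. Given $h_t$ and the selection of coordinate $j$, unbiased rounding gives $\E|\nu|=|h_t^{(j)}|/\vartheta$. The mask is independent of $h_t$. By Cauchy--Schwarz, the expected total length is at most
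\[
\delta\sum_{t<T}\Big(2d+\frac{\E\|h_t\|_1}\vartheta\Big)\le\delta\big(2dT+\sqrt{dT}\sqrt{16dT}\big)=6\delta dT .
\]

\subsection{Proof of Lemma~\ref{lem:progress}}
Put $p=X^\top b$ and $S=X^\top[\xi_1,\dots,\xi_n]$. We have $S_{ji}=0$ for $j\le i$ and $S_{ji}=x_j^\top Wx_i$ for $j>i$. Hence
\[
X^\top WX=S+S^\top+D,
\]
where $D$ is diagonal and $\|D\|\le\epsilon$. As $S$ is strictly lower triangular, the equation $u=p+qSu$ has a unique solution.

We first show that $\|u\|^2\le U$. For $0\le t<n$, let $\psi_t=\xi_0+q\sum_{i=1}^tu_i\xi_i$. The equation for $u$ gives $\ip{x_j}{\psi_t}=u_j$ for all $j\le t+1$. Therefore
\[
\|\Pi_t\psi_t\|^2=\|\psi_t\|^2-\sum_{j\le t}u_j^2\le(1+\epsilon)\Big(1+q^2\sum_{j\le t}u_j^2\Big)-\sum_{j\le t}u_j^2\le1+\epsilon .
\]
Now $\Pi_t\psi_t\in P_t$ and $u_{t+1}=\ip{x_{t+1}}{\Pi_t\psi_t}$, so $u_{t+1}^2\le(1+\epsilon)\theta_{t+1}$. Summing proves $\|u\|^2\le U$.

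Next let $x=Xa$ and $y=\ip bx=\ip pa$. Since $p=(I-qS)u$, we have
\[
y^2\le U\|a-qS^\top a\|^2 .
\]
The bound on $\|[\xi_0,\dots,\xi_n]\|$ gives $y^2+\|S^\top a\|^2\le(1+\epsilon)\|a\|^2$. It follows that
\begin{align*}
x^\top Hx&=\frac1q\|a-qS^\top a\|^2+q\big(\|a\|^2-\|S^\top a\|^2\big)-a^\top Da\\
&\ge\Big(\frac1{qU}+q\Big)y^2-2\epsilon\|x\|^2 .
\end{align*}
Substitute this into $f(x)=\frac12x^\top Hx-y$ and minimize over $y\in\R$.

\subsection{Proof of Lemma~\ref{lem:overlap}}
Let $Q$ be an orthogonal matrix fixing $x_1,\dots,x_{t-1}$. The map $(W,b)\mapsto(QWQ^\top,Qb)$ preserves the law of the instance and the values $\theta_1,\dots,\theta_{t-1}$. It sends $P_{t-1}$ to $QP_{t-1}$. So, given these values, $P_{t-1}$ is a uniformly random subspace of the range of $\Pi_{t-1}$. This subspace has dimension $t$ almost surely, and the range has dimension $M=m-t+1\ge m/2$.

Conditionally, $\theta_t$ therefore has the law of $(Z_1^2+\dots+Z_t^2)/\|Z\|^2$ with $Z\sim N(0,I_M)$. This ratio is independent of $\|Z\|^2$, whose mean is $M$. Jensen's inequality gives
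\[
\E\big[e^{m\theta_t/8}\mid\theta_1,\dots,\theta_{t-1}\big]\le\E e^{M\theta_t/4}\le\E e^{(Z_1^2+\dots+Z_t^2)/4}=2^{t/2}.
\]
Multiplying over $t\le n$ gives $2^{n(n+1)/4}\le2^{n^2}$.

\subsection{Proof of Lemma~\ref{lem:quad}}
Set $n=T+1$, $N=1+\min\{T,12\rho\}$ and $q=\sqrt{1-1/(2N)}\ge1/\sqrt2$. By rescaling the variable and the objective, it suffices to treat $\Lambda=5$ and $R^2=2N$. The required expected error is then $1/(30N)$.

Draw $f$ from the random model \eqref{eq:hard}, independently of the seed. All limits below are as $m\to\infty$ with $T$ and $\rho$ fixed, and are uniform over protocols.

\paragraph{The instance is admissible.}
The empirical spectrum of $W$ converges in probability to the semicircle law on $[-2,2]$, and $\|W\|\to2$ in probability \citep[Theorems 2.1.1 and 2.1.22]{agz}. Under this law, the means of $(q+1/q-x)^{-1}$ and $(q+1/q-x)^{-2}$ are $q$ and $q^2/(1-q^2)$. For a fixed symmetric $B$, the variable $b^\top Bb$ has mean $\tr(B)/m$ and variance at most $2\|B\|^2/m$. Hence, in probability,
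\[
b^\top H^{-1}b\to q,\qquad \|H^{-1}b\|^2\to\frac{q^2}{1-q^2}=2N-1,\qquad\|b\|\to1 .
\]
Put $\mu_0=(q+1/q-2)/2>0$. With probability $1-o(1)$, we have $\mu_0I\preceq H\preceq5I$, $\|H^{-1}b\|^2\le2N$ and $\|b\|\le2$. Call such an instance admissible. Its minimum is $-\frac12b^\top H^{-1}b$.

\paragraph{The answers are nearly orthonormal.}
Apply Gram--Schmidt to $w_1,\dots,w_T,\hat w$ to obtain $X=[x_1,\dots,x_n]$. If a vector lies in the span of the previous columns, choose the next column by a fixed rule. Let $\mathcal F_t$ be generated by the seed, $b$ and $Wx_1,\dots,Wx_t$. The gradients at $w_1,\dots,w_t$ are $\mathcal F_t$-measurable, and hence so is $x_{t+1}$.

By rotation invariance, a GOE matrix on a subspace $E$ splits, for a fixed unit vector $x\in E$, into three independent parts. They are $x^\top Wx$, the component of $Wx$ in $E\cap x^\perp$, and a GOE matrix on $E\cap x^\perp$ with the same entry variances. By induction, given $\mathcal F_{t-1}$, the matrix $\Pi_{t-1}W\Pi_{t-1}$ is GOE on the range of $\Pi_{t-1}$. Consequently, given $\mathcal F_{t-1}$,
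\[
\xi_t\sim N(0,\Pi_t/m),\qquad x_t^\top Wx_t\sim N(0,2/m).
\]
Since $n$ is fixed, Chebyshev's inequality shows that the Gram matrix of $\xi_0,\dots,\xi_n$ tends to the identity and that $\max_t|x_t^\top Wx_t|\to0$, both in probability.

\paragraph{Short transcripts have small overlap.}
Fix the seed. The complete transcripts form a prefix-free set, so at most $2^{2\rho m}$ of them have length at most $2\rho m$. Each of them determines a fixed $X$. By Lemma~\ref{lem:overlap} and Markov's inequality, the probability that any of these has $\Theta(X)>1+12\rho$ is at most
\[
2^{2\rho m}\,2^{n^2}e^{-m(1+12\rho)/8}\le2^{n^2}e^{-m/8}=o(1).
\]
On every admissible instance, the transcript has length at most $2\rho m$ with probability at least $1/2$ over the seed. Also, $\Theta(X)\le T+1$ always. Thus, with probability at least $1/2-o(1)$, the instance is admissible and the actual queries satisfy $\Theta(X)\le N$.

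\paragraph{The error.}
Fix a small $\epsilon>0$. With probability at least $1/2-o(1)$, the instance is admissible, $\min f\le-q/2+\epsilon$, and all hypotheses of Lemma~\ref{lem:progress} hold. If $f(\hat w)\le0$, then $\|\hat w\|\le2\|b\|/\mu_0\le4/\mu_0$, and that lemma gives
\[
f(\hat w)-\min f\ge\frac q2-\frac{q(1+\epsilon)N}{2(1+q^2(1+\epsilon)N)}-\epsilon\Big(1+\frac{16}{\mu_0^2}\Big).
\]
The same inequality is immediate if $f(\hat w)>0$. At $\epsilon=0$, its right side equals
\[
\frac{q\,(1-(1-q^2)N)}{2(1+q^2N)}=\frac q{4N+2}>\frac1{10N}.
\]
Choose $\epsilon$, depending only on $N$, so that $(1+\epsilon)q^2\le1$ and the right side remains at least $1/(10N)$. For large $m$, with probability at least $1/3$ the instance is admissible and the error is at least $1/(10N)$. Errors on admissible instances are nonnegative, so one of them has expected error at least $1/(30N)$.

\subsection{Proof of Theorem~\ref{thm:minimax}}
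For the upper bound, apply Lemma~\ref{lem:bits} with density $\delta/6$. Alternatively, output zero, which has error at most $LR^2/2$. The better of these two protocols has error $O(\Gamma)$.

For the lower bound, all workers hold the same objective. Fix an integer $j\ge1$ and let $m=\lfloor d/j\rfloor$. Let the columns of $V\in\R^{d\times m}$ be the normalized indicators of disjoint groups of $j$ coordinates. If $f$ is a quadratic as in Lemma~\ref{lem:quad} with $\Lambda=\min\{L,j\ell\}$, then $F(w)=f(V^\top w)$ belongs to $\mathcal P$. Indeed, it is $\Lambda$-smooth, its diagonal Hessian entries are at most $\Lambda/j$, and $V$ maps a minimizer of $f$ to a minimizer of $F$ with the same norm.

A protocol for $F$ yields a protocol for $f$ with the same error, by applying $V^\top$ to queries and output and $V$ to gradients. Its expected length is at most $\delta dT\le2j\delta Tm$. For large $d$, Lemma~\ref{lem:quad} gives
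\[
\mathcal E\ge\frac{\min\{L,j\ell\}R^2}{300\,(1+\min\{T,24j\delta T\})^2}.
\]
Taking $j=\lceil L/\ell\rceil$ gives $\mathcal E=\Omega(LR^2/T^2)$. Next take $j=\lceil1/(\delta T)\rceil$. If $\delta T\ge1$, then $j=1$. Otherwise $j\ge1/(\delta T)$ and $j\delta T\le2$. In both cases,
\[
\mathcal E=\Omega\left(\min\Big\{LR^2,\frac{\ell R^2}{\delta T\max\{1,\delta T\}}\Big\}\right).
\]

For the noise term, let $\sigma>0$ and use the standard two-point argument. Put $a=d^{-1/2}(1,\dots,1)^\top$ and
\[
F_\pm(w)=\frac\Lambda2(\ip aw\mp R)^2,\qquad\Lambda=\min\Big\{L,\frac\sigma{2R\sqrt{KT}}\Big\}.
\]
Add independent noise $N(0,\sigma^2)\,a$ to every gradient. Both problems belong to $\mathcal P$ when $d\ge L/\ell$. The output is a function of the seed and of $KT$ independent samples from $N(\mp\Lambda R,\sigma^2)$. The two sample laws have Kullback--Leibler divergence $2KT\Lambda^2R^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So for one of the two problems, $\pm\ip a{\hat w}\le0$ with probability at least $1/4$. Therefore
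\[
\mathcal E\ge\frac{\Lambda R^2}8=\Omega\left(\min\Big\{LR^2,\frac{\sigma R}{\sqrt{KT}}\Big\}\right).
\]
The three expressions inside these $\Omega$ bounds sum to at least $\Gamma$, which completes the proof.

\end{document}
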